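# The optimal convergence factor of deterministic black-box methods for positive definite quasi-complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study quasi-complementarity problems whose matrix, not necessarily symmetric, has its field of values in a given compact convex subset $W$ of the open right half-plane. The two nonlinear mappings have Euclidean Lipschitz constants $l_1<1$ and $l_2$. We characterize the triples $(W,l_1,l_2)$ for which all such problems are uniquely solvable. For each of these triples we determine the best worst-case convergence factor, over all dimensions, of deterministic methods that evaluate the data at two or more points per step. It is the value of an extremal problem for $2\times2$ matrix functions on the unit circle. If $l_1=0$ or $W$ is an ellipse, it is the root of a scalar equation, and an explicit modulus-based iteration attains it with one evaluation per step. In particular, linear complementarity problems have the same optimal factor as linear systems with the same $W$.

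**Keywords:** quasi-complementarity problem; modulus-based iteration method; field of values; conformal mapping; optimal convergence factor

**Mathematics Subject Classification:** 65F10, 65K15, 90C33

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and mappings $\Phi,\Psi:\mathbb R^n\to\mathbb R^n$, the quasi-complementarity problem (QCP) [19, 23] asks for $z\in\mathbb R^n$ with
$$w=Az+q+\Psi(z)\ge0,\qquad g=z-\Phi(z)\ge0,\qquad w^Tg=0. \tag{1.1}$$
It contains the implicit complementarity problem ($\Psi=0$), the weakly nonlinear complementarity problem ($\Phi=0$) and the linear complementarity problem (LCP, $\Phi=\Psi=0$).

Bai's modulus-based matrix splitting method for the LCP [1] was carried over to implicit problems in [11] and to the QCP in [23]. Following [15], Zhou, Shen, Yang and Shi [25] used two positive diagonal matrices $\Omega_1,\Omega_2$ and a splitting $A\Omega_1=M-N$. One outer step of their general modulus-based matrix splitting (GMMS) method is as follows.

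**Method 1.1.** [25] (The GMMS iteration method)

Step 1. Set $x^{(0,k)}=\frac12\big[\Omega_1^{-1}(z^{(k)}-\Phi(z^{(k)}))-\Omega_2^{-1}(Az^{(k)}+q+\Psi(z^{(k)}))\big]$.

Step 2. For $j=0,\dots,j_k-1$, perform the inner sweep
$$(\Omega_2+M)x^{(j+1,k)}=Nx^{(j,k)}+(\Omega_2-A\Omega_1)|x^{(j,k)}|-A\Phi(z^{(k)})-\Psi(z^{(k)})-q.$$

Step 3. Set $z^{(k+1)}=\Omega_1(|x^{(j_k,k)}|+x^{(j_k,k)})+\Phi(z^{(k)})$.

The purpose of the extra parameters is faster convergence. For positive definite $A$ and Lipschitz mappings, [25] gives sufficient conditions for convergence. It leaves open how fast any choice of parameters, or any other method, can be. We answer this question in the following worst-case sense.

Write $\|\cdot\|$ for the Euclidean norm and $F(A)=\{u^*Au:u\in\mathbb C^n,\|u\|=1\}$ for the field of values. Throughout, $W$ is a compact convex subset of the open right half-plane, symmetric about the real axis and not a single point. We put $W\cap\mathbb R=[\mu,L]$. For $0\le l_1<1$ and $l_2\ge0$, let $\mathcal Q$ be the class of problems (1.1), of all dimensions, with
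$$F(A)\subseteq W,\qquad \|\Phi(z)-\Phi(z')\|\le l_1\|z-z'\|,\qquad \|\Psi(z)-\Psi(z')\|\le l_2\|z-z'\|. \tag{1.2}$$
Every positive definite matrix, symmetric or not, satisfies the first condition for some $W$.

A *black-box method* is a deterministic procedure that knows $n,W,l_1,l_2$ and a starting vector $z^{(0)}$. In each step it chooses $d$ vectors $z$ and receives $Az+q$, $\Phi(z)$ and $\Psi(z)$ for each of them. Let $\mathrm{err}_k$ be the infimum, over these methods, of the worst value on $\mathcal Q$ of $\|z^{(k)}-z^*\|/\|z^{(0)}-z^*\|$. Here $z^{(k)}$ is the output after $k$ steps and $z^*\ne z^{(0)}$ is the solution.

For linear systems the corresponding theory is classical. The optimal factor $\rho_W$ comes from the conformal map onto the exterior of $W$. It is attained by Chebyshev iteration for ellipses and by Faber polynomials in general [2, 7, 8, 16]; see [20] for a recent application to unconstrained variational inequalities. Constraints destroy the polynomial form of the error on which this theory rests. For smooth strongly convex minimization the exact complexity was found in [5], and recently in the constrained case in [21]. Those results need a potential and a fixed feasible set.

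For moving feasible sets, Nesterov and Scrimali [18] proved unique solvability and linear convergence when $l_1$ is less than the reciprocal of the condition number $\kappa$ of the operator. Wachsmuth [22] obtained the sharp uniqueness threshold $2\sqrt\kappa/(\kappa+1)$ for gradient operators. Further linearly convergent methods appear in [13, 24]. These works do not identify an optimal convergence factor.

For $\alpha,\beta\ge0$, let $\mathcal E(c,\alpha,\beta)=\{c+\alpha s_1+\mathrm i\beta s_2:s_1^2+s_2^2\le1\}$. Segments and points count as ellipses. We prove the following.

- All problems in $\mathcal Q$ are uniquely solvable if and only if
$$c\sqrt{1-l_1^2}>\alpha+\beta l_1+l_2\quad\text{for every ellipse }\mathcal E(c,\alpha,\beta)\subseteq W. \tag{1.3}$$
- Under (1.3), the number $\rho_*$ defined in (3.1) is less than $1$. We have $\mathrm{err}_k\ge\rho_*^k$ for all $k$ and $d$, and $\mathrm{err}_k^{1/k}\to\rho_*$ if $d\ge2$. This is our main result.
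- If moreover $l_1=0$ or $W$ is an ellipse, then $\rho_*$ is the root of (2.2), and an explicit modulus-based method with $d=1$ attains it. For the LCP this gives $\rho_*=\rho_W$.
- Under (1.3), the GMMS method with lower triangular $M$ cannot beat $\rho_*$ per sweep or restart in the worst case, whatever its parameters.

Several tools are borrowed. The positivity in Lemma 3.2 is that of the double-layer kernel [2, 4]. Weighted quadratic inequalities are used to prove rates as in [14]. The lower bound uses the resisting oracle of [17].

Section 2 presents the explicit method and Section 3 contains the proofs. Section 4 evaluates the optimal factor in examples, and Section 5 concludes.

## 2. A modulus-based iteration method of Faber type

Let
$$f(t)=-\frac{\sigma}{t}+f_0+f_1t+\cdots,\qquad \sigma>0,$$
map the disc $|t|<1$ conformally onto the complement of $W$ in the Riemann sphere. By symmetry its coefficients are real. On $(0,1)$ it increases from $-\infty$ to $f(1):=\mu$, and its zero there is $\rho_W$. Suppose that
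$$f\Big(\sqrt{\tfrac{1-l_1}{1+l_1}}\Big)>\frac{l_2}{\sqrt{1-l_1^2}}. \tag{2.1}$$
Then the equation
$$f\Big(\rho\sqrt{\tfrac{\rho-l_1}{\rho+l_1}}\Big)=\frac{l_2}{\sqrt{\rho^2-l_1^2}} \tag{2.2}$$
has exactly one root $\hat\rho\in(l_1,1)$, because its left side increases from $-\infty$ and its right side does not increase. Put
$$\lambda=\frac{l_1}{\hat\rho},\qquad a=\hat\rho\sqrt{\frac{1-\lambda}{1+\lambda}},\qquad \xi=f(a)\ge0,\qquad \omega=af'(a)>0. \tag{2.3}$$
Define real numbers $p_j,r_j$, which depend only on $W$, by
$$H(t)=\frac{A-f(t)I}{tf'(t)}=I+\sum_{j\ge1}(p_jA+r_jI)t^j,\qquad |t|<1. \tag{2.4}$$
In particular, $\omega\sum_{j\ge1}p_ja^j=1$ and $\omega H(a)=A-\xi I$.

**Method 2.1.** (The Faber modulus-based iteration method for QCP)

Step 1. Choose any $z^{(0)}\in\mathbb R^n$, put $z^{(j)}=z^{(0)}$ for $j<0$, and set $k=1$.

Step 2. Compute
$$x^{(k)}=-\frac12\sum_{j\ge1}a^j\big[p_j(Az^{(k-j)}+q)+r_jz^{(k-j)}\big], \tag{2.5}$$
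$$z^{(k)}=\max\Big\{\Phi(z^{(k-1)}),\ \frac{2\omega x^{(k)}-\Psi(z^{(k-1)})}{\omega+\xi}\Big\}, \tag{2.6}$$
where the maximum is componentwise.

Step 3. Stop if the accuracy is sufficient. Otherwise increase $k$ by one and repeat Step 2.

Each step needs $Az+q$, $\Phi(z)$ and $\Psi(z)$ at one new point. No linear system is solved. The terms with $j\ge k$ in (2.5) are summed by the two identities following (2.4).

**Remark 2.1.** For $W=\mathcal E(c,\alpha,\beta)$ we have $f(t)=c-\sigma/t-\sigma\vartheta t$, with $\sigma=(\alpha+\beta)/2$ and $\vartheta=(\alpha-\beta)/(\alpha+\beta)$. Then (2.5) becomes the short recurrence
$$x^{(k+1)}=-\frac{a}{\alpha+\beta}\big[(A-cI)z^{(k)}+q\big]-\vartheta a^2\big(z^{(k-1)}-x^{(k-1)}\big),\qquad k\ge1,$$
with $x^{(0)}=x^{(1)}=\frac12\big[z^{(0)}-\omega^{-1}(Az^{(0)}+q-\xi z^{(0)})\big]$. Equation (2.2) reads
$$c\sqrt{\rho^2-l_1^2}=l_2+\frac{\alpha+\beta}{2}\Big(1+\frac{l_1}{\rho}\Big)+\frac{\alpha-\beta}{2}\rho(\rho-l_1), \tag{2.7}$$
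and (2.1) reads $c\sqrt{1-l_1^2}>\alpha+\beta l_1+l_2$.

**Remark 2.2.** For the LCP, (2.6) is $z^{(k)}=|x^{(k)}|+x^{(k)}$. The stationary points of the method then solve the modulus equation $(\omega I+A)x=(\omega I-A)|x|-q$.

## 3. Convergence analysis

Let $e_1,e_2$ be the unit vectors of $\mathbb R^2$. For $0\le\lambda\le1$ put
$$\zeta_\lambda=\begin{pmatrix}\sqrt{1-\lambda^2}\\ \lambda\end{pmatrix},\qquad R_\lambda=\begin{pmatrix}-\sqrt{1-\lambda^2}&-\lambda\\-\lambda&\sqrt{1-\lambda^2}\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Let $r_W=\max_{\nu\in W}|\nu|$. Recall that $F(A)\subseteq W$ implies $\|A\|\le2r_W$, and that compression to a subspace does not enlarge the field of values [12].

Let $\mathcal B$ be the convex set of bounded measurable $2\times2$ matrix functions on $|t|=1$ of the form
$$B(t)=\sum_{j\ge-1}B_jt^j,\qquad B_j\in\mathbb R^{2\times2},\qquad F(B(t))\subseteq W\ \text{ a.e.}$$
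For $0<\rho<1$, $B(\rho)$ denotes the sum of this series at $t=\rho$. Define
$$\mathcal S=\big\{\rho\in(0,1):\ \rho\lambda\le l_1\text{ and }\rho\,e_1^TB(\rho)\zeta_\lambda\le l_2\text{ for some }B\in\mathcal B,\ \lambda\in[0,1]\big\},\qquad \rho_*=\sup\mathcal S. \tag{3.1}$$
The choice $B=fI$, $\lambda=0$ shows that $\rho_W\in\mathcal S$. The choice $B=\mu I$, $\lambda=1$ shows that $(0,l_1]\subseteq\mathcal S$.

**Lemma 3.1.** *Every real $2\times2$ matrix has the form $B=cI+\alpha R+\beta J$, with $\alpha\ge0$ and $R$ a reflection. Moreover, $F(B)=\mathcal E(c,\alpha,|\beta|)$ and*
$$e_1^TB\zeta_\lambda\ge c\sqrt{1-\lambda^2}-\alpha-|\beta|\lambda,$$
*with equality if $R=R_\lambda$ and $\beta\ge0$.*

*Proof.* Split $B$ into its scalar, traceless symmetric and skew-symmetric parts. The formula for $F(B)$ is the elliptical range theorem [12]. The rest follows from $|e_1^TR\zeta_\lambda|\le1$, $R_\lambda\zeta_\lambda=-e_1$ and $e_1^TJ\zeta_\lambda=-\lambda$. □

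**Lemma 3.2.** *If $F(A)\subseteq W$, then $\operatorname{Re}u^*H(t)u\ge0$ for all $|t|<1$ and $u\in\mathbb C^n$.*

*Proof.* Let $\|u\|=1$ and $\nu=u^*Au\in W$. Since $W$ is convex, the univalent function $h=1/(f-\nu)$ maps the disc onto a domain that is starlike with respect to $h(0)=0$. By the analytic criterion for starlikeness [6, Chapter 2], $\operatorname{Re}(th'/h)>0$. Finally, $u^*H(t)u=h/(th')$. □

We also use the following fact repeatedly. If $(g,w)$ and $(g',w')$ are nonnegative orthogonal pairs, then
$$(w-w')^T(g-g')=-w^Tg'-w'^Tg\le0. \tag{3.2}$$

### 3.1. Unique solvability

The passage to the variable $g$ in the next proof follows [22].

**Theorem 3.1.** *Every problem in $\mathcal Q$ has exactly one solution if and only if (1.3) holds. In that case $\rho_*<1$.*

*Proof.* Assume (1.3). By compactness it holds with a uniform margin $\delta>0$. Since $l_1<1$, the mapping $z\mapsto g$ is a bi-Lipschitz bijection, so $w$ is a Lipschitz function of $g$.

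Let $\tilde z,\tilde g,\tilde w$ be the differences belonging to two distinct points. From $\|\tilde z-\tilde g\|\le l_1\|\tilde z\|$, the angle between $\tilde z$ and $\tilde g$ is acute, with sine $\lambda\le l_1$. Compress $A$ to a plane containing both vectors, with a basis in which their directions are $\zeta_\lambda$ and $e_1$. (For $n=1$ use the matrix $AI_2$.) Lemma 3.1 gives
$$\tilde g^T\tilde w\ge\delta\|\tilde z\|\|\tilde g\|\ge\frac{\delta}{1+l_1}\|\tilde g\|^2.$$
Thus (1.1) is a strongly monotone complementarity problem in $g$, and it has exactly one solution [9].

Suppose instead that (1.3) fails for $\mathcal E(c,\alpha,\beta)$. Since $c-\alpha>0$, there is $\lambda\in[0,l_1]$ for which $b=c\sqrt{1-\lambda^2}-\alpha-\beta\lambda$ lies in $[0,l_2]$. Take
$$A=cI+\alpha R_\lambda+\beta J,\qquad q=0,\qquad \Phi(z)=\lambda e_2\zeta_\lambda^Tz,\qquad \Psi(z)=-be_1\zeta_\lambda^Tz.$$
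At $z=s\zeta_\lambda$ we get $g=s\sqrt{1-\lambda^2}\,e_1$ and $w=s(c\lambda+\beta\sqrt{1-\lambda^2})e_2$. So every $s\ge0$ gives a solution.

For the last claim, let $B\in\mathcal B$. Its Poisson integral at $\rho$ is a real matrix $\bar B$ with $F(\bar B)\subseteq W$. We have $B(\rho)=\bar B+(\rho^{-1}-\rho)B_{-1}$ and $\|B_{-1}\|\le2r_W$. By Lemma 3.1 and (1.3), $\rho\,e_1^TB(\rho)\zeta_\lambda\ge l_2+\delta-o(1)$ as $\rho\to1$, uniformly in $B$ and in $\lambda\le l_1/\rho$. Hence no $\rho$ close to $1$ lies in $\mathcal S$. □

### 3.2. Convergence of Method 2.1

**Theorem 3.2.** *Assume (2.1). Then (1.3) holds, and for every problem in $\mathcal Q$ and every $z^{(0)}$, Method 2.1 satisfies*
$$\|z^{(k)}-z^*\|\le C\hat\rho^{\,k}\|z^{(0)}-z^*\|,\qquad k\ge1,$$
*where*
$$C=2\Big(\frac{L-\xi}{\omega(1-a^2)}+\frac{\eta}{1-\lambda}\Big)^{1/2},\qquad \eta=\frac12\Big(\lambda+\frac{\xi}{\omega}\Big).$$

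*Proof.* Define $x^{(k)}$ by (2.5) for all integers $k$, and put $y^{(k)}=z^{(k)}-x^{(k)}$ and $v^{(k)}=\omega(y^{(k)}-x^{(k)})$. Let $z^*$ be any solution. The constant sequence $z^*$ gives vectors $x^*$, $y^*$ and $v^*=(A-\xi I)z^*+q$. Write $\tilde z_k=z^{(k)}-z^*$, and similarly for $x,y,v$. With $H(t)=\sum_jH_jt^j$,
$$\tilde v_k=\omega\sum_{j\ge0}a^jH_j\tilde z_{k-j},\qquad \|\tilde y_k\|^2-\|\tilde x_k\|^2=\frac{\tilde v_k^T\tilde z_k}{\omega}.$$

*The linear part.* Put
$$\Theta_k=\sum_{j\le k}a^{2(k-j)}\big(\|\tilde y_j\|^2-\|\tilde x_j\|^2\big).$$
For $a<s<1$, let $Z(t)=\sum_{j\le k}s^{-j}\tilde z_jt^j$. This converges absolutely on $|t|=1$, since $\tilde z_j$ is constant for $j\le0$. Parseval's identity and Lemma 3.2 give
$$\sum_{j\le k}s^{-2j}\tilde v_j^T\tilde z_j=\frac{\omega}{2\pi}\int_{|t|=1}\operatorname{Re}\,Z(t)^*H(at/s)Z(t)\,|dt|\ge0.$$
Letting $s\downarrow a$ yields $\Theta_k\ge0$.

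This argument does not use (2.6), and $\tilde x_k$ does not depend on $\tilde z_k$. For $k\ge1$ we may therefore repeat it with $\tilde z_k$ replaced by $\tilde x_k$, which replaces $\tilde y_k$ by zero. Together with $\Theta_k=a^2\Theta_{k-1}+\|\tilde y_k\|^2-\|\tilde x_k\|^2$, this gives
$$\|\tilde x_k\|^2\le a^2\Theta_{k-1},\qquad \|\tilde y_k\|^2\le\Theta_k. \tag{3.3}$$

*The nonlinear part.* Fix $k\ge1$ and drop this index. By (2.6), the vectors $v^{(k)}+\xi z^{(k)}+\Psi(z^{(k-1)})$ and $z^{(k)}-\Phi(z^{(k-1)})$ are nonnegative and orthogonal. Put
$$\varphi=\Phi(z^{(k-1)})-\Phi(z^*),\qquad \psi=\Psi(z^{(k-1)})-\Psi(z^*),\qquad \tau=\hat\rho\|\tilde z_{k-1}\|.$$
By (2.2) and (2.3), $\|\varphi\|\le\lambda\tau$ and $\|\psi\|\le\xi\sqrt{1-\lambda^2}\,\tau$. By (3.2),
$$\tilde v^T\tilde z\le\tilde v^T\varphi-(\xi\tilde z+\psi)^T(\tilde z-\varphi).$$
The first term on the right is at most $\frac\lambda2(\|\tilde v\|^2/\omega+\omega\tau^2)$. If $\xi>0$, then
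$$(\xi\tilde z+\psi)^T(\tilde z-\varphi)=\frac\xi2\Big(\|\tilde z\|^2+\Big\|\tilde z+\frac\psi\xi-\varphi\Big\|^2-\frac{\|\psi\|^2}{\xi^2}-\|\varphi\|^2\Big)\ge\frac\xi2\big(\|\tilde z\|^2-\tau^2\big).$$
The resulting inequality is trivial if $\xi=0$, since then $\psi=0$. Therefore
$$(1-\lambda)\|\tilde y\|^2-(1+\lambda)\|\tilde x\|^2=\frac{\tilde v^T\tilde z}{\omega}-\frac\lambda2\Big(\|\tilde z\|^2+\frac{\|\tilde v\|^2}{\omega^2}\Big)\le\eta\big(\tau^2-\|\tilde z\|^2\big). \tag{3.4}$$

*Conclusion.* Let $V_k=(1-\lambda)\Theta_k+\eta\|\tilde z_k\|^2$. From (3.3), (3.4) and $(1+\lambda)a^2=(1-\lambda)\hat\rho^2$,
$$V_k\le(1-\lambda)a^2\Theta_{k-1}+2\lambda\|\tilde x_k\|^2+\eta\hat\rho^2\|\tilde z_{k-1}\|^2\le\hat\rho^2V_{k-1}.$$
Also $\Theta_0=\tilde z_0^T(A-\xi I)\tilde z_0/(\omega(1-a^2))$, so $\sqrt{\Theta_k}\le\frac C2\hat\rho^{\,k}\|\tilde z_0\|$. The estimate now follows from $\|\tilde z_k\|\le a\sqrt{\Theta_{k-1}}+\sqrt{\Theta_k}$ and $a\le\hat\rho$.

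The estimate holds for every solution $z^*$, so no problem in $\mathcal Q$ has two solutions. The example in the proof of Theorem 3.1 then shows that (1.3) holds. □

### 3.3. A lower bound

**Theorem 3.3.** *Assume (1.3), and let $\rho\in\mathcal S$ and $k,d\ge1$. For every black-box method there is a problem in $\mathcal Q$, of dimension $2(2dk+k+3)$ and with affine $\Phi,\Psi$, on which*
$$\|z^{(k)}-z^*\|\ge\rho^k\|z^{(0)}-z^*\|>0.$$
*Hence $\mathrm{err}_k\ge\rho_*^k$.*

*Proof.* The class $\mathcal Q$ is invariant under translation, so let $z^{(0)}=0$. Take $B,\lambda$ as in (3.1), and write $\zeta=\zeta_\lambda$ and $B(\rho)\zeta=b_1e_1+b_2e_2$. If $b_1<0$, a convex combination of $B$ with $\mu I$ makes $b_1=0$. So we may assume $0\le\rho b_1\le l_2$.

*A chain of $2\times2$ blocks.* Let $\delta_0,\delta_1,\dots$ be the standard basis of $\ell^2$, let $T$ be the forward shift, and put $h=\sum_j\rho^j\delta_j$. Let $A_0$ be the block Toeplitz operator on $\ell^2\otimes\mathbb R^2$ whose $(i,j)$ block is $B_{j-i}$, with $B_j=0$ for $j<-1$. It is a compression of multiplication by $B(t)$, so $F(A_0)\subseteq W$. Direct summation gives
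$$A_0(h\otimes\zeta)=h\otimes B(\rho)\zeta-q_0,\qquad \rho Th=h-\delta_0,\qquad\text{where } q_0=\rho^{-1}\delta_0\otimes B_{-1}\zeta. \tag{3.5}$$

Now compress $T$ and $A_0$ to $X$ and $X\otimes\mathbb R^2$, respectively, where $X=\operatorname{span}\{\delta_0,\dots,\delta_{k-1},h\}$, and keep their names. Since $h,\delta_0\in X$, the identities (3.5) remain true. Identify $X$ with $\mathbb R^{k+1}$ through the orthonormal basis consisting of $\delta_0,\dots,\delta_{k-1}$ and the normalized vector $\sum_{j\ge k}\rho^j\delta_j$. Then $h$ has positive coordinates, and the last one is $\rho^k\|h\|$. Define
$$\Phi_0(z)=\rho\lambda(T\otimes e_2\zeta^T)z+\lambda\,\delta_0\otimes e_2,\qquad \Psi_0(z)=-\rho b_1(T\otimes e_1\zeta^T)z-b_1\,\delta_0\otimes e_1.$$
These mappings satisfy (1.2). At $z=h\otimes\zeta$, (3.5) gives
$$z-\Phi_0(z)=\sqrt{1-\lambda^2}\,h\otimes e_1,\qquad A_0z+q_0+\Psi_0(z)=b_2\,h\otimes e_2. \tag{3.6}$$
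Let $\mathcal V_i$ consist of the vectors supported on the first $i$ blocks, with $\mathcal V_0=\{0\}$. Then
$$q_0\in\mathcal V_1,\qquad\text{and } A_0,\Phi_0,\Psi_0\text{ map }\mathcal V_i\text{ into }\mathcal V_{i+1}. \tag{3.7}$$

*Hiding the chain.* Let $m=2dk+k+3$, and let $U=(u_0,\dots,u_k)\in\mathbb R^{m\times(k+1)}$ have orthonormal columns. Put $Y=U\otimes I_2$ and $\Lambda=(1+|b_2|)\|h\|$, and let $\mathbf 1\in\mathbb R^m$ be the vector of ones. Define
$$A=\mu I+Y(A_0-\mu I)Y^T,\qquad q=Yq_0+\Lambda\mathbf 1\otimes e_2,$$
$$\Phi(z)=Y\Phi_0(Y^Tz)-\Lambda\mathbf 1\otimes e_1,\qquad \Psi(z)=Y\Psi_0(Y^Tz).$$
This problem lies in $\mathcal Q$. By (3.6), at $z^*=Uh\otimes\zeta$ we have
$$g=(\sqrt{1-\lambda^2}\,Uh+\Lambda\mathbf 1)\otimes e_1\ge0,\qquad w=(b_2Uh+\Lambda\mathbf 1)\otimes e_2\ge0.$$
These vectors are orthogonal, so $z^*$ is the solution for every choice of $U$.

We choose $U$ while the method runs. Each vector in $\mathbb R^m\otimes\mathbb R^2$ has two components in $\mathbb R^m$. After the queries of step $i$ are made, choose a unit vector $u_{i-1}$ orthogonal to the earlier columns and to both components of all queries so far. All later columns will also be orthogonal to these components. Thus $Y^Tz\in\mathcal V_{i-1}$ for each query $z$ of step $i$. By (3.7), the answers depend only on $u_0,\dots,u_{i-1}$, so they are consistent with every later choice.

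Finally, choose $u_k$ in the same way and also orthogonal to both components of the output $z^{(k)}$. The value of $m$ permits all these choices. Then
$$\|z^{(k)}-z^*\|\ge(u_k\otimes\zeta)^T(z^*-z^{(k)})=\rho^k\|h\|=\rho^k\|z^*\|.\qquad □$$

Splitting methods read the entries of $A$, so they are not black-box methods. The same example nevertheless applies to them.

**Corollary 3.1.** *Assume (1.3), and let $\rho\in\mathcal S$ and $k\ge1$. There is a problem in $\mathcal Q$ with $z^*\neq0$ and the following property. Run Method 1.1 from $z^{(0)}=0$ with any positive diagonal $\Omega_1,\Omega_2$ and any lower triangular $M$ for which $\Omega_2+M$ is nonsingular. These matrices may change from sweep to sweep. Then*
$$\|z^{(r)}-z^*\|\ge\rho^k\|z^*\|\qquad\text{whenever }\sum_{i<r}(j_i+1)\le k.$$

*Proof.* Use $A_0,q_0,\Phi_0,\Psi_0$, reversing the sign of the second coordinate in every block if $b_2<0$. By (3.6), the solution is $h\otimes\zeta$, up to this sign change. Number the unknowns by decreasing block index. Then lower triangular matrices, their inverses and the absolute value all preserve each $\mathcal V_i$. By (3.7), an outer step with $j$ sweeps maps $\mathcal V_i$ into $\mathcal V_{i+j+1}$. So $z^{(r)}\in\mathcal V_k$, while the last block of $z^*$ has norm $\rho^k\|z^*\|$. □

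This covers the Jacobi, Gauss–Seidel, SOR and AOR variants in [25].

### 3.4. The optimal convergence factor

We now show that the examples of Theorem 3.3 are the only obstruction to fast convergence.

**Theorem 3.4.** *Assume (1.3). For every $\rho\in(\rho_*,1)$ there are a constant $C$ and a stationary black-box method with finite memory and $d=2$ whose error after $k$ steps is at most $C\rho^k\|z^{(0)}-z^*\|$ on all of $\mathcal Q$. Consequently, for every $d\ge2$,*
$$\lim_{k\to\infty}\mathrm{err}_k^{1/k}=\rho_*.$$

*Proof.* Since $\rho\notin\mathcal S$, we have $\lambda_1:=l_1/\rho<1$. Put $\lambda_2=l_2/\rho$.

*Step 1: a certificate.* Let $\mathcal D$ be the set of pairs $(G,B)$ of complex $2\times2$ matrices such that $G$ is Hermitian positive semidefinite and
$$x^*Bx\in(x^*Gx)W\qquad\text{for all }x\in\mathbb C^2.$$
It is a closed convex cone, and its section $\mathcal D_1=\{\operatorname{tr}G=1\}$ is compact. If $F(A)\subseteq W$ and $u_1,u_2\in\mathbb C^n$, then the matrices $G=(u_i^*u_j)$ and $B=(u_i^*Au_j)$ form a pair in $\mathcal D$.

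Let $\mathcal Y$ be the convex set of tuples $y=(P,K,s,m_1,m_2)$, where $P,K$ are polynomials with real $2\times2$ coefficients and
$$P(\rho)=0,\qquad K(0)=0,\qquad K(\rho)=e_2e_1^T,\qquad s,m_1,m_2>0,\qquad m_1m_2\ge\lambda_2^2.$$
Define
$$Q(G)=s\big(G_{11}+G_{22}-2\operatorname{Re}G_{12}-\lambda_1^2G_{11}\big)-\tfrac12(m_1G_{11}+m_2G_{22}),$$
$$\ell_y(t,G,B)=\operatorname{Re}\sum_{i,j}\big(P(t)_{ij}G_{ij}+K(t)_{ij}B_{ij}\big)+Q(G).$$
We claim that there are $y\in\mathcal Y$ and $\epsilon>0$ with
$$\ell_y(t,G,B)\ge\epsilon\operatorname{tr}G\qquad\text{for all }|t|=1,\ (G,B)\in\mathcal D. \tag{3.8}$$

Suppose not. The probability measures $\pi$ on $\{|t|=1\}\times\mathcal D_1$ form a weak-* compact convex set. The function $\int\ell_y\,d\pi$ is affine in $y$, and affine and continuous in $\pi$. By Fan's minimax theorem [10], there is $\pi$ with
$$\int\ell_y\,d\pi\le0\qquad\text{for all }y\in\mathcal Y. \tag{3.9}$$
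Complex conjugation of $(t,G,B)$ preserves $\mathcal D_1$ and every $\ell_y$. We may thus take $\pi$ invariant under conjugation, so that all moments below are real.

For $j\ge1$, we may add any real matrix multiple of $t^j-\rho^j$ to $P$, or of $t^j(t-\rho)$ to $K$, without leaving $\mathcal Y$. Hence (3.9) forces
$$\int t^jG\,d\pi=\rho^j\hat G,\qquad \int t^j(t-\rho)B\,d\pi=0\qquad(j\ge1), \tag{3.10}$$
where $\hat G=\int G\,d\pi$. Since $G$ is Hermitian, the first identity determines all Fourier coefficients of the $t$-marginal of $G\,d\pi$. This marginal is therefore $\hat G\,\Pi(t)|dt|/2\pi$, where
$$\Pi(t)=\frac{(1-\rho^2)t}{(t-\rho)(1-\rho t)}$$
is the Poisson kernel. Taking traces, the $t$-marginal of $\pi$ is $\Pi(t)|dt|/2\pi$. So the conditional expectation of $G$ given $t$ equals $\hat G$.

Let $\hat B(t)$ be the conditional expectation of $B$ given $t$. By convexity, $(\hat G,\hat B(t))\in\mathcal D$ a.e. The second identity in (3.10) says that $t\hat B(t)/(1-\rho t)$ has no negative Fourier coefficients. Thus $t\hat B(t)$ is bounded and analytic in the disc, with real coefficients, and Poisson's formula gives $\int tB\,d\pi=\rho\hat B(\rho)$.

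Factor $\hat G=Z^TZ$, where $Z$ is a real $2\times2$ matrix with columns $z,g$. Then $\hat B=Z^TB'Z$ for some $B'\in\mathcal B$. This is immediate if $Z$ is invertible. Otherwise, the bound $|x^*\hat Bx|\le r_Wx^*\hat Gx$ shows that $\hat B$ and $\hat B^*$ vanish on $\ker\hat G$. In that case $\hat B(t)=b(t)\hat G$ with $b(t)\in W$, and we take $B'=bI$.

With $P=0$ and $K(t)=te_2e_1^T/\rho$, inequality (3.9) becomes
$$g^TB'(\rho)z+s\big(\|z-g\|^2-\lambda_1^2\|z\|^2\big)\le\tfrac12\big(m_1\|z\|^2+m_2\|g\|^2\big).$$
Letting $s\to\infty$ gives $\|z-g\|\le\lambda_1\|z\|$. As $\operatorname{tr}\hat G=1$ and $\lambda_1<1$, both vectors are nonzero, and their angle is acute with sine $\lambda\le\lambda_1$. Letting $s\to0$ and minimizing over $m_1,m_2$ gives $g^TB'(\rho)z\le\lambda_2\|z\|\|g\|$. After an orthogonal change of basis, the directions of $g$ and $z$ are $e_1$ and $\zeta_\lambda$. Hence $\rho\in\mathcal S$, a contradiction. This proves (3.8).

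*Step 2: the method.* Write $P=\sum_{j=0}^mP_jt^j$ and $K=\sum_{j=0}^mK_jt^j$, where $K_0=0$. The iterates are stacked vectors $u^{(k)}=(z^{(k)};g^{(k)})$, with $u^{(k)}=(z^{(0)};z^{(0)}-\Phi(z^{(0)}))$ for $k\le0$. For $k\ge1$, determine $z^{(k)}$ and a nonnegative orthogonal pair $g^{(k)},w^{(k)}$ from
$$\sum_{j=0}^m\rho^j(P_j\otimes I+K_j\otimes A)u^{(k-j)}+2s\begin{pmatrix}r^{(k)}\\-r^{(k)}\end{pmatrix}+\begin{pmatrix}0\\q+\Psi(z^{(k-1)})-w^{(k)}\end{pmatrix}=0, \tag{3.11}$$
where $r^{(k)}=z^{(k)}-g^{(k)}-\Phi(z^{(k-1)})$.

The coefficient of $u^{(k)}$ is $\Gamma\otimes I$, with $\Gamma=P_0+2s(e_1-e_2)(e_1-e_2)^T$. For real $x$, insert $(G,B)=(xx^T,\mu xx^T)$ in (3.8) and average over $t$. This gives $x^TP_0x+Q(xx^T)\ge\epsilon\|x\|^2$, and hence $x^T\Gamma x\ge\epsilon\|x\|^2$. Eliminating $z^{(k)}$ from (3.11) therefore leaves
$$w^{(k)}=\omega_0g^{(k)}-2x^{(k)},\qquad \omega_0=\det\Gamma/\Gamma_{11}>0,$$
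with a known vector $x^{(k)}$. The unique complementary solution is given by the modulus formulas
$$g^{(k)}=\omega_0^{-1}(|x^{(k)}|+x^{(k)}),\qquad w^{(k)}=|x^{(k)}|-x^{(k)}.$$

Since $K(\rho)=e_2e_1^T$, the data $A$ and $q$ enter (3.11) only through $Az^{(j)}+q$ and $Ag^{(j)}+q$ with $j<k$. Thus $z^{(k)}$ is available after $k+1$ steps with $d=2$.

*Step 3: the error.* Because $P(\rho)=0$ and $K(\rho)=e_2e_1^T$, the constant sequence $(z^*,g^*,w^*)$ satisfies (3.11). Put $\hat u_k=(\hat z_k;\hat g_k)=\rho^{-k}(u^{(k)}-u^*)$. Fix $k'\ge1$ and let $\Sigma^2=\sum_{k=1}^{k'}\|\hat u_k\|^2$. Subtract the equation for the solution from (3.11), multiply by $\rho^{-k}\hat u_k^T$, and sum over $1\le k\le k'$. Below, $C_1,C_2,C_3$ depend only on $y$, $\epsilon$, $\rho$, $r_W$ and $l_1$.

In the convolution, the terms involving $\hat u_j$ with $j\le0$ contribute at most $C_1\|\hat z_0\|\Sigma$ in absolute value. Here we used $\|A\|\le2r_W$ and $\|\hat g_0\|\le(1+l_1)\|\hat z_0\|$. Apply Parseval's identity and (3.8) to $\sum_{k=1}^{k'}\hat u_kt^k$. The remaining terms of the convolution are then at least
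$$\epsilon\Sigma^2-\sum_{k=1}^{k'}\Big[s\big(\|\hat z_k-\hat g_k\|^2-\lambda_1^2\|\hat z_k\|^2\big)-\tfrac12\big(m_1\|\hat z_k\|^2+m_2\|\hat g_k\|^2\big)\Big].$$
For each $k$, the other terms of (3.11) contribute as follows:

- the term with $r^{(k)}$ is at least $s\big(\|\hat z_k-\hat g_k\|^2-\lambda_1^2\|\hat z_{k-1}\|^2\big)$;
- the term with $\Psi$ is at least $-\lambda_2\|\hat z_{k-1}\|\|\hat g_k\|\ge-\frac12\big(m_1\|\hat z_{k-1}\|^2+m_2\|\hat g_k\|^2\big)$;
- the term with $w^{(k)}$ is nonnegative, by (3.2).

Adding these bounds and telescoping gives
$$\epsilon\Sigma^2\le C_1\|\hat z_0\|\Sigma+C_2\|\hat z_0\|^2.$$
Hence $\Sigma\le C_3\|\hat z_0\|$ for all $k'$, and so $\|z^{(k)}-z^*\|\le C_3\rho^k\|z^{(0)}-z^*\|$. The extra initial step changes only the constant. Letting $\rho\downarrow\rho_*$ and using Theorem 3.3 gives the limit. □

In two important cases the extremal problem can be solved, and one evaluation per step suffices.

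**Corollary 3.2.** *Let $l_1=0$, or let $W$ be an ellipse. Then (1.3) is equivalent to (2.1). If they hold, then $\rho_*$ is the root $\hat\rho$ of (2.2), and*
$$\rho_*^k\le\mathrm{err}_k\le C\rho_*^k\qquad(k,d\ge1),$$
*with $C$ as in Theorem 3.2. Method 2.1 attains the upper bound.*

*Proof.* Theorem 3.2 shows that (2.1) implies (1.3). For the converse, apply (1.3) to the point $\mu$ if $l_1=0$, and to $W$ itself if $W$ is an ellipse. By Theorems 3.2 and 3.3, it remains to prove that $\hat\rho\in\mathcal S$.

If $l_1=0$, take $B=fI$ and $\lambda=0$.

If $W=\mathcal E(c,\alpha,\beta)$, take $\lambda=l_1/\hat\rho$ and $X=R_\lambda+J$. By Lemma 3.1, $F(X)$ is the closed unit disc. With $\sigma,\vartheta$ as in Remark 2.1, put
$$B(t)=cI+\sigma t^{-1}X+\sigma\vartheta tX^T.$$
For $|t|=1$ and $\|u\|=1$ we have $u^*B(t)u=c+\sigma\tau+\sigma\vartheta\bar\tau$, where $\tau=\bar t\,u^*Xu$ satisfies $|\tau|\le1$. So $B\in\mathcal B$. Moreover,
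$$e_1^TB(\hat\rho)\zeta_\lambda=c\sqrt{1-\lambda^2}-\frac{\sigma(1+\lambda)}{\hat\rho}-\sigma\vartheta\hat\rho(1-\lambda)=\sqrt{1-\lambda^2}\,f(a)=\frac{l_2}{\hat\rho}.\qquad □$$

## 4. Examples

The values below come from the formulas above. No machine experiments are reported.

### 4.1. The symmetric case

Let $W=[\mu,L]$, $\kappa=L/\mu$ and $l_2=0$. Condition (1.3) is Wachsmuth's condition $l_1<2\sqrt\kappa/(\kappa+1)$, and the optimal factor solves
$$\rho_*\sqrt{\frac{\rho_*-l_1}{\rho_*+l_1}}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
For $l_1=0$ this is the Chebyshev factor. For $l_1=2\theta\sqrt\kappa/(\kappa+1)$ with fixed $\theta\in[0,1)$, taking logarithms gives
$$\log(1/\rho_*)\sim\frac{2(1-\theta)}{\sqrt\kappa}\qquad(\kappa\to\infty).$$
The costs $\sqrt\kappa$ of the matrix and $1/(1-\theta)$ of the implicit obstacle therefore multiply, even for the best black-box method.

### 4.2. The nonsymmetric case

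Consider LCPs with $\lambda_{\min}(\frac12(A+A^T))\ge\mu$ and $\|A\|\le L$, where $\mu<L$. Take $W=\{\nu:\operatorname{Re}\nu\ge\mu,\ |\nu|\le L\}$. For $B=fI$, the matrix built in Theorem 3.3 has norm at most $L$, so it belongs to this class. The optimal factor for the class is thus $\rho_W$. By [3],
$$\rho_W=2\sin\frac{\phi}{4-2\phi/\pi},\qquad \cos\phi=\frac\mu L.$$

The two test matrices of [25] with diagonal entries $5$ have their fields of values in $\mathcal E(5,4,0)$ and $\mathcal E(5,4,2)$, for every grid size. The test obstacle there is $\Phi_i(z)=\arctan z_i$. Since $z_i-\arctan z_i$ has the sign of $z_i$, it may be replaced by $\Phi=0$ without changing the solutions. With $\Psi_i(z)=0.01\sin z_i$, this gives $(l_1,l_2)=(0,0.01)$. Table 1 lists the thresholds from (1.3) and the roots of (2.7).

**Table 1.** Solvability thresholds and optimal factors.

| $W$ | Threshold for $l_1$ when $l_2=0$ | $\rho_*$ for $(l_1,l_2)=(0,0.01)$ | $\rho_*$ for $(l_1,l_2)=(0.2,0)$ |
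|---|---|---|---|
| $\mathcal E(5,4,0)$ | $0.600$ | $0.503$ | $0.678$ |
| $\mathcal E(5,4,2)$ | $0.346$ | $0.700$ | $0.879$ |

### 4.3. Discussion

Theorem 3.4 is not a consequence of Theorem 3.2. Let $W$ be the rectangle $|\operatorname{Re}\nu-c|\le\alpha$, $|\operatorname{Im}\nu|\le\beta$, with $\alpha,\beta>0$. Among the ellipses in $W$, the one that is most restrictive in (1.3) is $\mathcal E(c,\alpha,\beta)$. So the rectangle and this ellipse have the same solvability threshold.

By the Schwarz lemma, the function $f$ of the rectangle is strictly smaller on $(0,1)$ than that of the ellipse. Hence there are $l_1>0$ and $l_2\ge0$ for which (1.3) holds but (2.1) fails. For these parameters Method 2.1 is not available, while Theorem 3.4 still gives the optimal factor.

## 5. Conclusions

For QCPs with $F(A)\subseteq W$ and Lipschitz mappings, condition (1.3) describes the whole range of unique solvability. Throughout this range, the optimal factor of deterministic black-box methods with at least two evaluation points per step is the number $\rho_*$ in (3.1). When $l_1=0$ or $W$ is an ellipse, it solves a scalar equation and Method 2.1 attains it with one point per step.

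The lower bounds concern problems whose dimension grows with the number of steps, and Corollary 3.1 uses an unfavourable ordering of the unknowns. Randomized methods and products with $A^T$ are not covered. For general $W$ and $l_1>0$, the coefficients of the method in Theorem 3.4 come from a minimax argument. We have no closed formula for them, and we do not know whether one point per step is enough in that case.
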